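# Asynchronous LLM Post-Training: Exact On-Policy Simulation and Its Optimal Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous reinforcement learning (RL) keeps rollout workers busy, but the learner receives data from outdated policies. Existing methods reweight or clip these data, which changes the training algorithm. We show that no such change is needed. Our scheduler, Borrow-and-Repay (BAR), runs any on-policy learner on an asynchronous pipeline so that the training data and parameters have **exactly** the joint law of synchronous training. This holds for every optimizer and for delays that depend arbitrarily on the responses. Delay affects only the running time.

With Lipschitz scores, $N$ exactly on-policy GRPO updates take expected time $(1+o(1))N$ for delays up to $N^{3/4}$, ignoring logarithms. The guarantee for group-mass capping covers delays up to $N^{3/8}$. For separable linear autoregressive models, BAR tolerates delays up to $N/\mathrm{polylog}\,N$.

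We also determine the minimax cost of exact simulation. For delay $\tau\le N$ and learners with path length at most $\Lambda\in[1,\sqrt N]$, it is
$$\Theta\!\left(N+\frac{\tau\Lambda\sqrt{\log N}}{\log(\log N+\tau\Lambda/N)}\right).$$
The delay term is necessary even for approximately reproducing the final checkpoint.

## 1 Introduction

RL post-training of a large language model (LLM) alternates between sampling responses and updating on their rewards. GRPO (Shao et al., 2024) and its relatives are designed for responses sampled from the current policy. Enforcing this literally is slow, because every update waits for its slowest rollout.

Asynchronous systems remove the wait by training on rollouts launched many updates earlier (Noukhovitch et al., 2025; Fu et al., 2025). The usual remedy for the resulting staleness is a clipped importance weight. He et al. (2026) analyze this remedy as a tradeoff between second moment and bias, and derive group-mass capping (GMC-GRPO). Their theorem bounds the gradient norm of one particular method, and it excludes delays that depend on response length.

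A gradient-norm bound does not say whether the asynchronous run produces as good a model as the synchronous one. We therefore ask for more:

*Can an asynchronous system reproduce on-policy training exactly, whatever the optimizer, and what is the least time in which this can be done?*

We answer both parts.

- **Exact simulation.** BAR lends the learner groups from a pool of old rollouts and repays the pool with fresh ones. Each fresh rollout checks a past decision and then supplies a future update. The output has the on-policy law, with no smoothness, coverage or delay-independence assumption (Theorem 1).

- **Full throughput.** BAR takes time $N$, plus a constant number of delays whenever the on-policy run moves a distance of order $1/\sqrt{\log N}$ (Theorem 2). The coefficient of $N$ is one.

- **Delay tolerance of GRPO.** GRPO keeps its on-policy behavior at asymptotically full speed for delays up to $N^{3/4}$ in general, and for nearly linear delays in separable models (Corollaries 1 and 2).

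- **Optimality.** We find the minimax simulation time up to an absolute constant (Theorem 3). The lower bound allows unlimited computation and arbitrary verifier queries.

**Related Work.** The closest analysis is that of He et al. (2026). The closest methods apply token-level rejection sampling to off-policy data (Chen et al., 2026; Li et al., 2026), which reduces the mismatch without removing it. BAR builds on speculative decoding (Leviathan et al., 2023), optimistic execution with rollback (Jefferson, 1985) and Poisson thinning (Lewis and Shedler, 1979). To our knowledge, no earlier work gives exact on-policy training at asymptotically full asynchronous throughput, or characterizes its cost. Appendix A gives further discussion.

## 2 Preliminaries

### 2.1 RL post-training

A policy $\pi_\theta$ with full support generates responses of $T$ tokens from a vocabulary $\mathcal A$. Prompts are drawn from a distribution $\mathcal D$ on a countable set. A verifier assigns rewards $r(x,y)\in[0,R]$, and $J(\theta)$ is the expected reward.

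A *group* $z$ consists of a prompt, $G$ responses and their rewards. Its law under $\theta$ is
$$P_\theta(z)=\mathcal D(x)\prod_{i=1}^G\pi_\theta(y^i\mid x).$$
Ratios $P_\theta(z)/P_{\theta'}(z)$ can be computed without generating anything.

**Definition 1 (On-policy run).** A *learner* is any rule that computes $\theta_n$ from a random seed and the first $nB$ groups it has been fed. In its *on-policy run*, for $0\le n<N$, the next $B$ groups are drawn independently from $P_{\theta_n}$ given the past. We write $S=NB$ and take $N\ge2$.

This covers Adam, advantage normalization, KL penalties and several gradient steps per batch. Our main example is on-policy GRPO with leave-one-out advantages, in the normalization of He et al. (2026):
$$\theta_{n+1}=\theta_n+\eta g_n,\qquad g_n=\frac1{TBG}\sum_{b=1}^B\sum_{i=1}^G\widehat A^{b,i}\,\nabla\log\pi_{\theta_n}(y^{b,i}\mid x^b).\tag{1}$$
Here $G\ge2$, and $\widehat A^{b,i}$ is the reward of $y^{b,i}$ minus the mean of the other rewards in its group.

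The running-time bounds use one regularity condition.

**Assumption 1 (Lipschitz score).** For every $z$, the map $\theta\mapsto\nabla\log P_\theta(z)$ is $\beta$-Lipschitz in the Euclidean norm.

If every token score is $L$-Lipschitz, as He et al. assume, this holds with $\beta=GTL$.

### 2.2 Asynchronous pipelines and exact simulation

A *request* names a parameter $\theta$ and returns an independent group from $P_\theta$. Requests are launched in the order they are sent. Each occupies a launch slot of length $1/B$, and unfinished slots may be cancelled.

Request $i$ returns a finite time $\tau_i$ after its slot ends. **The delays may depend on anything**, including prompts, lengths, rewards and the learner's state. We model a system limited by generation, so learner updates and likelihood evaluations take no time.

One time unit is thus one update at full throughput. With constant delay $\tau$, a conventional asynchronous system performs $N$ updates in time $N+\tau$. The synchronous on-policy run needs $N(1+\tau)$.

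**Definition 2 (Exact simulator).** An *exact simulator* feeds the learner $S$ groups, returned by different requests, such that the groups and parameters have the joint law of the on-policy run. Tentative updates may be undone. We write $\mathsf{Time}$ for the time at which the output is final.

Every exact simulator has $\mathsf{Time}\ge N$.

## 3 Borrowing Rollouts and Repaying Them

Let $q$ be the law of old groups and $p$ the current law. Accepting an old group with probability $\min\{1,p/(cq)\}$ covers only the part $\min\{p,cq\}$ of $p$. The remainder $(p-cq)_+$ has to come from fresh rollouts. Moreover, the rejected groups no longer have law $q$.

One stream of fresh rollouts fixes both problems. It supplies the remainder, and what is left of it replaces the accepted groups in distribution.

Fix $c\ge2$ and $W>0$, and put $w=BW$.

**Definition 3 (Pool).** A *pool for $q$* is a multiset of $\mathrm{Poisson}(cw)$ many independent draws from $q$.

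**Algorithm 1 (BAR, sequential description).** Repeat the following *epoch* until $S$ groups have been fed.

1. Call the current parameter the *anchor* $\bar\theta$, and put $q=P_{\bar\theta}$. Request two new pools $Q_1,Q_2$ for $q$.
2. For $k=1,2,\dots$, run *pass* $k$. Add $F_k\sim\mathrm{Poisson}(w)$ blank entries to $Q_k$, shuffle uniformly, and read the entries in order. Let $p$ be the law $P_\theta$ at the learner's current parameter.
   - **Old group $z$.** With probability $\min\{1,p(z)/(cq(z))\}$, feed $z$ to the learner. Otherwise store it in $Q_{k+2}$.
   - **Blank.** Request $z\sim p$. With probability $\min\{1,cq(z)/p(z)\}$, store it in $Q_{k+2}$. Otherwise feed it to the learner, and call this a *miss*.
3. End the epoch at the first miss, or when $S$ groups have been fed. Move the unread old groups of the last pass $k$ to $Q_{k+2}$.

**Asynchronous execution.** At a blank, send the request and continue as though its result will be stored. Passes 1 and 2 wait for the initial pools. Pass $k\ge3$ begins once all requests through pass $k-2$ have returned and shown that the epoch did not end in those passes.

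When the returned requests through some pass show that the epoch ended in it, rewind to that point and discard all later work. If the epoch ended with a miss, feed the missed group. During speculation, groups beyond the $S$-th are ignored.

A *record* is a fed group together with its label, "old" or "miss". The next lemma shows that the learner's consumption leaves no trace in the pools.

**Lemma 1 (Pool invariance).** Condition on the learner's seed and all records of earlier epochs, and suppose $Q_1,Q_2$ are independent pools for $q$. Let the epoch have $I$ records and $P$ passes.

1. Given its earlier records, the next record of the epoch is $(z,\text{old})$ with probability $\min\{p,cq\}(z)$, and $(z,\text{miss})$ with probability $(p-cq)_+(z)$.
2. $\mathbb E P\le1+\mathbb E I/w$.
3. Given the records, $Q_{P+1}$ and $Q_{P+2}$ are independent pools for $q$.

**Theorem 1 (Exactness).** For every learner, policy class, verifier and choice of delays, asynchronous BAR is an exact simulator.

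**Remark 1.** Every distributional statement about an on-policy method now holds under asynchrony with the same constants. This includes global convergence, generalization, implicit bias and the final benchmark score. Length-dependent delays cause no length bias, because arrival order never determines which groups are used.

## 4 Running-Time Analysis

### 4.1 Guarantees for BAR

Let $K_\epsilon$ be the largest $k$ for which there are indices $s_1<t_1\le s_2<t_2\le\dots\le s_k<t_k\le N$ with $\|\theta_{t_j}-\theta_{s_j}\|>\epsilon$ for all $j$. This counts the moves of size $\epsilon$ made by the on-policy run. It is at most the path length divided by $\epsilon$, and its law does not depend on the delays.

**Theorem 2 (Running time).** Under Assumption 1, run BAR with $c=2$ and $W\ge8\log N$. Put $\epsilon=1/(3\sqrt{\beta\log S})$. Then
$$\mathbb E\,\mathsf{Time}\le N+7W\,(2+\mathbb EK_\epsilon)+\mathbb E\sum_i(\tau_i-W/2)_+ ,$$
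where the sum is over all requests. If all delays are at most $\tau$, the choice $W=\max\{2\tau,8\log N\}$ removes the last term.

The scheduler does not need to know $\beta$. In the next two corollaries, hidden constants depend on the fixed problem parameters, but not on $N$ or the delays.

**Corollary 1 (GRPO with Lipschitz scores).** Suppose token scores are $L$-Lipschitz, and run (1) through BAR with $\eta=N^{-1/2}$. For arbitrary delays,
$$\frac1N\sum_{n<N}\mathbb E\|\nabla J(\theta_n)\|^2=O(N^{-1/2}).$$
If delays are at most $\tau$, then with $W$ as in Theorem 2,
$$\mathbb E\,\mathsf{Time}\le N+O\big((\tau+\log N)\,N^{1/4}\sqrt{\log N}\big).$$
For unbounded delays, put $\bar\tau_4=S^{-1}\mathbb E\sum_i\tau_i^4$ and take $W=N^{3/4}/\log N$. Then $\mathbb E\,\mathsf{Time}=(1+o(1))N$ whenever $\bar\tau_4=o(N^{9/4}/\log^3N)$.

Next consider the separable model of Mousavi-Hosseini and Erdogdu (2026). At a prefix $h$, token $a$ has probability proportional to $\exp\langle\theta,\phi(h,a)\rangle$, where $\|\phi\|\le1$. Each prompt has one correct response $y^\star(x)$, which earns reward 1, while all others earn 0. Some unit vector $\theta^\star$ gives the correct token a logit margin of at least $\gamma>0$ at every prefix of $y^\star(x)$.

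**Corollary 2 (Nearly linear delays).** In this model, run (1) through BAR with any $\eta\le1/(8T)$. If delays are at most $\tau$, then
$$\mathbb E\,\mathsf{Time}\le N+O\big((\tau+\log N)\log^{5/2}N\big).$$

### 4.2 Proof outline and the role of delay

A pass sends $w$ requests and feeds $w$ groups on average, so it wastes nothing. The requests of one pass return while those of the next are being launched. Apart from unusually late requests, almost all lost time comes from ending an epoch, which costs $O(W)$.

Lipschitz scores make the log-likelihood ratio sub-Gaussian. Within distance $\epsilon$ of the anchor, a fed group is therefore a miss with probability at most $1/S$. So, apart from one miss in expectation, each miss certifies a new move of size $\epsilon$.

For GRPO, the drift has length $O(N^{1/4})$ and the noise contributes only $O(\log N)$ moves. In the separable model, the whole path has expected length $O(\log^2N)$.

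### 4.3 The optimal cost of exactness

Take $B=G=\beta=1$. Let $\mathsf T^\star(N,\tau,\Lambda)$ be the smallest worst-case expected time of an exact simulator. The worst case is over policies satisfying Assumption 1, verifiers, delays at most $\tau$, and learners that always satisfy $\sum_n\|\theta_{n+1}-\theta_n\|\le\Lambda$.

**Theorem 3 (Minimax simulation time).** For all sufficiently large $N$, all integers $1\le\tau\le N$ and all $1\le\Lambda\le\sqrt N$,
$$\mathsf T^\star(N,\tau,\Lambda)=\Theta\!\left(N+\frac{\tau\Lambda\sqrt{\log N}}{\Psi}\right),\qquad\Psi=\log\Big(\log N+\frac{\tau\Lambda}N\Big),$$
with absolute constants. BAR attains the upper bound when it is allowed to reuse its pools between epochs (Appendix F.1).

The delay term is necessary in a stronger sense. There are a policy class and a learner, both known to the simulator, with the following property. Suppose that a procedure, which may query arbitrary prompt–response pairs, outputs for every verifier a parameter within total variation $1/4$ of the on-policy $\theta_N$. Then on some verifier it takes time $\Omega(\tau\Lambda\sqrt{\log N}/\Psi)$ with probability at least $1/2$.

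**Remark 2 (Staleness threshold).** The quantity $\tau\Lambda/N$ is the average distance travelled in $\tau$ updates. Exact simulation at a constant fraction of full throughput is possible for all such learners if and only if this distance is $O(\log\log N/\sqrt{\log N})$.

### 4.4 Comparison with GMC-GRPO

The table compares Corollary 1 with Theorem 1 of He et al. (2026). Their delays are counted in learner updates, which equal our time units at full throughput.

| | GMC-GRPO | BAR |
|---|---|---|
| Optimizer | constant-step gradient ascent | any for exactness; (1) for the rates below |
| Bias | grows with delay | zero |
| Token coverage assumption | used | not used |
| Response-dependent delays | excluded | allowed |
| Delay preserving the $N^{-1/2}$ rate | $O(N^{3/8})$ | $o(N^{3/4}/\sqrt{\log N})$ |
| Fourth moment preserving that rate | $O(N^{3/2})$ | $o(N^{9/4}/\log^3N)$ |

The tradeoff between second moment and bias belongs to reweighting. A scheduler can avoid it and pay only in time.

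## 5 Conclusions and Limitations

Asynchronous pipelines can run on-policy learners without changing their law. The cost is governed by how far the learner travels, and Theorem 3 gives its optimal order.

BAR needs exact likelihoods, so it does not correct numerical mismatch between training and inference engines. With $c=2$, it uses about three likelihood evaluations per fed group and must be able to replay two passes. Our time model does not charge for this work.

BAR is fast only when the law of a whole group changes little during one delay. Theorem 3 shows that such a restriction is unavoidable for general learners, but its hard learner is artificial. We do not claim that the exponent $3/4$ is optimal for GRPO itself. We report no experiments.

## Appendix A. Related Work

**Theory of stale updates.** Su et al. (2026) analyze asynchronous PPO under bounded delays. Wang et al. (2026) prove global convergence of stale reward-weighted training for softmax bandits in the infinite-sample limit. Dahan et al. (2026) treat data-dependent delays in asynchronous SGD. Each of these results concerns a specific update rule.

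**Speculative sampling.** Iso et al. (2026) accelerate individual rollouts losslessly, which lowers $\tau$ and is complementary to BAR. Hu et al. (2025) and Anari et al. (2025) use speculation to simulate sequential samplers exactly in fewer rounds. In BAR, the samples used for verification become the drafts for later steps. This is what gives the coefficient one in Theorem 2.

**Techniques.** Extracting an adaptive sequence from a Poisson process is related to soft local times (Popov and Teixeira, 2015). Lemma 1(3) is in the spirit of Burke's (1956) output theorem. The step from moments to tails in Lemma 2 is standard in differential privacy (Bun and Steinke, 2016). The lower bound combines a chain of hidden directions (Nemirovski, 1994) with secret sharing (A. Shamir, 1979).

## Appendix B. Technical Preliminaries

**Lemma 2.** Under Assumption 1, let $q=P_\theta$, $p=P_{\theta+\Delta}$ and $\delta=\sqrt\beta\|\Delta\|$.

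1. If $2\le c\le S^2$ and $\delta\le\log c/(2\sqrt{\log S})$, then $\sum_z(p-cq)_+(z)\le1/S$.
2. If $0<\delta\le1/2$, then $p\le q+2\delta P_{\theta+\Delta/\delta}$ pointwise.

*Proof.* The function $\theta\mapsto\log P_\theta(z)+\beta\|\theta\|^2/2$ is convex. For $\lambda\ge1$, write $\theta+\Delta=(1-1/\lambda)\theta+(1/\lambda)(\theta+\lambda\Delta)$. Convexity gives, pointwise,
$$p^\lambda q^{1-\lambda}\le P_{\theta+\lambda\Delta}\,e^{\lambda(\lambda-1)\delta^2/2}.\tag{2}$$

For part 1, take $s=2\log S/\log c\ge1$ and sum (2) with $\lambda=s+1$:
$$\sum_z(p-cq)_+\le c^{-s}\sum_zp^{s+1}q^{-s}\le e^{-s\log c+s^2\delta^2}\le e^{-2\log S+\log S}=1/S .$$

For part 2, take $\lambda=1/\delta$ in (2) and apply the weighted AM–GM inequality:
$$p\le e^{\delta/2}q^{1-\delta}P_{\theta+\Delta/\delta}^{\,\delta}\le e^{\delta/2}\big((1-\delta)q+\delta P_{\theta+\Delta/\delta}\big).$$
Finally, $e^{\delta/2}(1-\delta)\le1$ and $e^{\delta/2}\le2$. ∎

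## Appendix C. Exactness of BAR

*Proof of Lemma 1.* Extend the epoch forever as follows. After it ends, let $p$ be the point mass at a dummy symbol $\bot$ with $q(\bot)=0$. The rules of step 2 then store every old group and turn every blank into a dummy record. This agrees with step 3 for the rest of the last pass. In the extended process, $p$ is always a function of the earlier records.

Define the *ideal sequence* to be an infinite sequence of records with the conditional laws in part 1. We claim that for every $k\ge0$:

> The record lists of passes $1,\dots,k$ are distributed as consecutive pieces of the ideal sequence, with independent $\mathrm{Poisson}(w)$ lengths $C_1,\dots,C_k$ that are independent of that sequence. Moreover, $Q_{k+1}$ and $Q_{k+2}$ are pools for $q$, independent of each other and of these lists.

The case $k=0$ is the hypothesis. Assume the claim for $k-1$, and condition on the earlier lists and on $Q_{k+1}$.

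The shuffled list of pass $k$ has $\mathrm{Poisson}((c+1)w)$ length and independent entries. An entry is blank with probability $1/(c+1)$, and is the old group $z$ with probability $cq(z)/(c+1)$. Put $m=\min\{p,cq\}$. Given the length and all earlier outcomes, the next entry has these outcomes:

| Outcome | Probability times $c+1$ |
|---|---|
| store $z$ | $(cq-m)(z)+m(z)=cq(z)$ |
| record $(z,\text{old})$ | $m(z)$ |
| record $(z,\text{miss})$ | $(p-m)(z)$ |

The first row does not depend on $p$, and the last two rows have total mass one. The outcomes therefore have the same law as in the following experiment. At each position, flip an independent coin. With probability $c/(c+1)$, store an independent draw from $q$. Otherwise, output the next record of the ideal sequence.

By Poisson splitting, the numbers of stored groups and of records are independent, with laws $\mathrm{Poisson}(cw)$ and $\mathrm{Poisson}(w)$. This proves the claim for $k$.

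Part 1 follows immediately. Part 3 follows because the event $\{P=k\}$ and the epoch's records on that event are determined by the first $k$ lists.

For part 2, the number $I\le S$ is a function of the ideal sequence, and $P=\min\{k:C_1+\dots+C_k\ge I\}$. Given $I$, this has the law of $\lceil\Gamma_I/w\rceil$, where $\Gamma_I$ is the $I$-th arrival of a unit-rate Poisson process. Since $\mathbb E[\Gamma_I\mid I]=I$, the bound follows. ∎

*Proof of Theorem 1.* Apply Lemma 1(1) in each epoch of the sequential algorithm. Given the seed and all earlier records, the next fed group has law $\min\{p,cq\}+(p-cq)_+=p$. This is the on-policy law. There are at most $S$ epochs, and each has finitely many passes almost surely.

Now give the sequential and asynchronous executions the same random choices, indexed by epoch, pass and position. These include the sampling randomness of each request. Until the epoch ends, every blank is in fact stored, so the two executions make the same decisions and send the same requests. The asynchronous execution then discards everything after the end of the epoch. Its output therefore equals the sequential output for every realization of the delays. ∎

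## Appendix D. Running Time of BAR

Let $H$ be the number of epochs, and let $\Phi$ be the total number of requests made to supply their initial pools.

**Lemma 3.** Fix $h\ge0$, and put $\omega=\mathbb E\max\{F/B,h\}$ with $F\sim\mathrm{Poisson}(w)$. Then
$$\mathbb E\,\mathsf{Time}\le\frac\omega WN+(2h+\omega)\,\mathbb EH+\frac{\mathbb E\Phi}B+\mathbb E\sum_i(\tau_i-h)_+ .$$

*Proof.* Consider one epoch, starting at time zero. Treat its $F_0$ initial requests as pass 0. Let $X_k$ be the largest value of $(\tau_i-h)_+$ in pass $k$, or zero if the pass has no requests.

Let $e_k$ be the time by which pass $k$ has been read and launched. Let $d_k$ be the time by which, in addition, all requests through pass $k$ have returned. Then $e_0=F_0/B$ and $d_0\le e_0+h+X_0$. For $k\ge1$,
$$e_k=\max\{e_{k-1},d_{\max\{k-2,0\}}\}+F_k/B,\qquad d_k\le\max\{d_{k-1},e_k+h+X_k\}.$$

The idle time before pass 1 is at most $h+X_0$, and there is none before pass 2. For $k\ge3$ we have $d_{k-3}\le e_{k-1}$ and $e_{k-1}\ge e_{k-2}+F_{k-1}/B$. The idle time before pass $k$ is therefore at most $(h-F_{k-1}/B)_++X_{k-2}$.

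The epoch ends at $d_P$. This is at most $e_P+h+X_{P-1}+X_P$, where $X_{P-1}$ can be omitted if $P=1$. Speculative requests from pass $P+1$ are launched later and delay nothing. Summing,
$$d_P\le\frac{F_0}B+2h+\sum_{k=1}^P\max\{F_k/B,h\}+\sum_{k=0}^PX_k .$$

The variable $F_k$ is independent of the event $\{P\ge k\}$. By Wald's identity and Lemma 1(2), the first sum has expectation at most $\omega(1+\mathbb EI/w)$. Now sum over epochs. Their record counts add up to $S$, and $S/w=N/W$. ∎

**Lemma 4.** Under Assumption 1, if $2\le c\le S^2$ and $0<\epsilon\le\log c/(2\sqrt{\beta\log S})$, then $\mathbb EH\le2+\mathbb EK_\epsilon$.

*Proof.* Every epoch except the last ends in a miss. Call a miss *near* if the parameter that requested it is within $\epsilon$ of the anchor. By Lemmas 1(1) and 2(1), each of the $S$ records is a near miss with conditional probability at most $1/S$. The expected number of near misses is thus at most one.

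Any other miss exhibits two iterates of the same epoch at distance greater than $\epsilon$. The corresponding index intervals of different epochs do not overlap. There are therefore at most $K_\epsilon$ such misses. ∎

*Proof of Theorem 2.* Take $h=W/2$. The Poisson Chernoff bound gives $\Pr(F<w/2)\le e^{-w/8}\le1/N$, so $\omega\le W+W/(2N)$. Also $\mathbb E\Phi/B=4W\,\mathbb EH$. Lemma 3 gives
$$\mathbb E\,\mathsf{Time}\le N+\tfrac12+\tfrac{13}2W\,\mathbb EH+\mathbb E\sum_i(\tau_i-W/2)_+ .$$
Since $1/3<(\log2)/2$, Lemma 4 applies. The additive $1/2$ is absorbed because $W\ge1$. ∎

## Appendix E. From the General Bound to the GRPO Rates

By Theorem 1, it suffices to study the on-policy run. Throughout, $\epsilon$ is as in Theorem 2.

*Proof of Corollary 1.* We use two facts from He et al. (2026, Appendix D). If token scores are $L$-Lipschitz, then $\mathbb E_{y\sim\pi_\theta}\|\nabla\log\pi_\theta(y\mid x)\|^2\le2LT\log|\mathcal A|$, and $\nabla J$ is Lipschitz with constant $L_J=TRL(2\log|\mathcal A|+1)$.

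Given the past, $g_n$ has mean $\nabla J(\theta_n)/T$. Its second moment is at most $v^2=2R^2L\log|\mathcal A|/T$. Summing the smoothness inequality and using $\eta^2N=1$ gives
$$\frac\eta T\sum_{n<N}\mathbb E\|\nabla J(\theta_n)\|^2\le R+\frac{L_Jv^2}2 .$$
This is the first claim.

Write $\theta_n=\theta_0+Y_n+M_n$, where $Y_n=(\eta/T)\sum_{s<n}\nabla J(\theta_s)$. Then $M_n$ is a martingale with $\mathbb E\|M_N\|^2\le v^2$. By Cauchy–Schwarz and the last display, the path of $Y$ has expected length $O(N^{1/4})$.

On each interval counted by $K_\epsilon$, either $Y$ or $M$ moves by more than $\epsilon/2$. The expected number of intervals of the first kind is $O(N^{1/4}/\epsilon)$.

For the second kind we use the stopping argument behind Lépingle's (1976) inequality. Put $\nu_0=0$, and let $\nu_{j+1}$ be the first $n>\nu_j$ with $\|M_n-M_{\nu_j}\|>\epsilon/4$. Each interval $(s,t]$ of the second kind contains some $\nu_j$. By orthogonality of martingale increments, the expected number of $j\ge1$ with $\nu_j\le N$ is at most $16v^2/\epsilon^2$.

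Hence $\mathbb EK_\epsilon=O(N^{1/4}\sqrt{\log N})$, and Theorem 2 gives the bound for bounded delays. For unbounded delays, use $(u-W/2)_+\le u^4/W^3$. The last term of Theorem 2 is then at most $S\bar\tau_4/W^3=o(N)$, and the middle term is $O(N/\sqrt{\log N})$. ∎

*Proof of Corollary 2.* We use the comparator argument for separable data of O. Shamir (2021) and Mousavi-Hosseini and Erdogdu (2026).

Token scores are 1-Lipschitz and have norm at most 2. Put
$$p_x(\theta)=\pi_\theta(y^\star(x)\mid x),\qquad\ell_x=-\log p_x,\qquad V(\theta)=\mathbb E_x[p_x\ell_x].$$
The function $\ell_x$ is convex. Given $x$, each advantage satisfies $|\widehat A|\le1$ and $\mathbb E|\widehat A|=2p_x(1-p_x)\le2p_x\ell_x$. Thus, given $\theta_n$,
$$\mathbb Eg_n=-\frac1T\mathbb E_x[p_x\nabla\ell_x],\qquad\mathbb E\|g_n\|\le4V(\theta_n),\qquad\mathbb E\|g_n\|^2\le8V(\theta_n).$$

Let $u=\theta^\star\log(N|\mathcal A|)/\gamma$. The margin condition gives $\ell_x(u)\le T/N$. By convexity, $\langle\mathbb Eg_n,\theta_n-u\rangle\le-V(\theta_n)/T+1/N$. Since $8\eta\le1/T$,
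$$\mathbb E\|\theta_{n+1}-u\|^2\le\mathbb E\|\theta_n-u\|^2-\frac\eta T\,\mathbb EV(\theta_n)+\frac{2\eta}N .$$
Summing over $n$, the expected path length is at most
$$4\eta\sum_n\mathbb EV(\theta_n)\le4T\|\theta_0-u\|^2+1=O(\log^2N).$$
So $\mathbb EK_\epsilon=O(\log^{5/2}N)$, and Theorem 2 applies. ∎

## Appendix F. Proof of Theorem 3

Throughout, $B=G=\beta=1$ and $N$ is sufficiently large.

### F.1 Upper bound

**Reusing pools.** By Lemma 1(3), an epoch leaves two pools for its anchor $\theta$ that are independent of the records. Let the next anchor be $\theta+\Delta$, and put $\delta=\|\Delta\|$.

If $\delta=0$, keep the pools. If $\delta>1/2$, request new ones. Otherwise, add $\mathrm{Poisson}(2\delta cw)$ fresh draws from $P_{\theta+\Delta/\delta}$ to each pool, and keep each element $z$ independently with probability
$$\frac{P_{\theta+\Delta}(z)}{P_\theta(z)+2\delta P_{\theta+\Delta/\delta}(z)}.$$
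This is at most one by Lemma 2(2).

By Poisson superposition and thinning, the results are independent pools for the new anchor, given the records. Theorem 1 and Lemmas 3 and 4 therefore still hold. The anchors lie along the learner's path, so
$$\mathbb E\Phi\le2cW+4cW\Lambda\le6cW\Lambda.$$

**Parameters.** Put $U=\tau\Lambda\sqrt{\log N}/(N\Psi)$ and $s=1+U$. We must show that $\mathbb E\,\mathsf{Time}=O(Ns)$.

Take $W=\tau/s$ and $h=\tau$, so that $\omega\le W+\tau$. Lemmas 3 and 4, with $K_\epsilon\le\Lambda/\epsilon$, give
$$\mathbb E\,\mathsf{Time}\le(1+s)N+4\tau\,\mathbb EH+\mathbb E\Phi,\qquad\mathbb EH\le2+\frac{2\Lambda\sqrt{\log N}}{\log c}.$$
It suffices to choose $c\in[2,N^2]$ with $\log c=\Omega(\Psi)$ and $\mathbb E\Phi=O(Ns)$.

- If $\tau\Lambda/N\le\log N$, then $\Psi\le2\log\log N$. Take $c=s(\log N)^{1/4}$ and reuse pools. Then $\log c\ge\Psi/8$, and $\mathbb E\Phi\le6\tau\Lambda(\log N)^{1/4}=O(NU)$.
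- Otherwise, take $c=s$ and use new pools in every epoch. Then $c\ge\sqrt{\tau\Lambda/N}$, so $\log c\ge\Psi/4$. Also $\mathbb E\Phi=2\tau\,\mathbb EH=O(Ns)$.

This proves the upper bound.

### F.2 Lower bound

The bound $\mathsf{Time}\ge N$ follows from Definition 2. It remains to prove the stronger statement about the delay term. Let every delay equal $\tau$.

**Parameters.** Put
$$\zeta=\frac{\tau\Lambda\sqrt{\log N}}N,\qquad A=\lceil32\log^2N\rceil,\qquad D=\log\big(320A^2(1+\zeta)\big).$$
Then $1\le D\le\log N$ and $D=O(\Psi)$. We choose an integer $d=\Theta(\log N)$ and a number $\mu=\tanh a\in(0,1)$ such that, for an absolute constant $C_0\ge1$,
$$p_1:=\Big(\frac{1+\mu}2\Big)^d\ge N^{-1/4},\qquad2^dp_1\ge e^D,\qquad a\sqrt d\le\frac{C_0D}{\sqrt{\log N}},\qquad d\mu^2\ge\frac1{\log N}.\tag{3}$$

Let $d_0=\lfloor\frac14\log_2N\rfloor$.

- If $D\le d_0/2$, take $d=d_0$ and $\mu=e^{D/d}-1$. Then $D/d\le\mu\le2D/d$ and $a\le2\mu$, which give (3).
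- Otherwise $D=\Theta(\log N)$, and $d=\lceil2\log N\rceil$ with $\mu=0.8$ satisfies (3).

Now set
$$M=\Big\lfloor\frac{\Lambda\sqrt{\log N}}{C_0D}\Big\rfloor,\qquad m=\lfloor N/M\rfloor,\qquad k=\lfloor mp_1/4\rfloor,\qquad t^\star=M\tau/4 .$$
Since $D=O(\log\log N+\log\Lambda)$, we have $1\le M\le\sqrt{N\log N}$. Consequently,
$$k\ge N^{0.1},\qquad\tau/m\le2\zeta,\qquad t^\star+1\le N^2,\qquad t^\star=\Omega\big(\tau\Lambda\sqrt{\log N}/\Psi\big).$$

**Policy.** Prompts are uniform on a set of size $N^3$. A response is $y=(y_1,\dots,y_M)$ with blocks $y_j\in\{\pm1\}^d$, and $\pi_\theta(y\mid x)\propto e^{\langle\theta,y\rangle}$. The score is $y-\tanh\theta$, which is 1-Lipschitz.

**Verifier.** Draw $u=(u_1,\dots,u_M)$ uniformly from the response space. There are $M$ *gates*, numbered $0,\dots,M-1$. Every pair $(x,y)$ is a *key* for gate 0. For $j\ge1$, the pair is a key for gate $j$ if $y_j=u_j$ and, in case $j\ge A$, also
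$$\sum_{i=j-A+1}^j\langle y_i,u_i\rangle\ge Ad\mu/2.\tag{4}$$

Take a finite field $\mathbb F$ large enough to admit an injection $\iota$ of the pairs $(x,y)$ into $\mathbb F\setminus\{0\}$. Identify $\{\pm1\}^d$ with a subset of $\mathbb F$. Independently for each gate $j$, draw a uniform polynomial $f_j$ of degree at most $k$ subject to $f_j(0)=u_{j+1}$.

The reward of $(x,y)$ is an injective encoding in $[0,R]$ of a vector in $\mathbb F^M$. Coordinate $j$ of this vector is $f_j(\iota(x,y))$ if $(x,y)$ is a key for gate $j$. Otherwise it is an independent uniform element, fixed in advance.

**Learner.** In phase $j=0,\dots,M-1$, the learner keeps $\theta=a(u_1,\dots,u_j,0,\dots,0)$ for $m$ samples. It can recognize keys for gate $j$. If it sees $k+1$ distinct keys, it interpolates $f_j$, learns $u_{j+1}$ and sets block $j+1$ to $au_{j+1}$. Otherwise it stops moving forever. Its path length is at most $Ma\sqrt d\le\Lambda$.

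In phase $j\ge1$, we have $y_j=u_j$ with probability $p_1$. Given this event, Hoeffding's inequality shows that (4) fails with probability at most $e^{-Ad\mu^2/8}\le N^{-4}$.

So in every phase the number of keys is binomial with mean at least $mp_1/2\ge2k$. It exceeds $k$ except with probability $e^{-k/4}$. All prompts are distinct except with probability $1/N$. Hence, for every verifier of this form, the on-policy run ends at $\theta_N=au$ with probability at least $0.99$.

**Hybrid runs.** Fix any querying procedure. We may assume it never repeats a pair. Its queries start at least one time unit apart, and each answer takes at least $\tau$ time units.

A gate *opens* when the answer to its $(k+1)$-th key arrives. Let $\sigma_j$ be the first time at which some gate of index at least $j$ is open, and put $\sigma_j=0$ for $j<0$. This sequence is nondecreasing.

Let $\mathcal H_j$ be the run in which reward coordinates $j,\dots,M-1$ are replaced by independent uniform elements. This run is independent of $u_{j+1},\dots,u_M$.

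The real run can be coupled with $\mathcal H_j$, using the same $u$, so that they agree at all times before $\sigma_j$. To see this, condition on $u$ and on the reward coordinates below $j$, and reveal the other coordinates as answers arrive. The values of $f_i$ at any $k$ distinct nonzero points are independent and uniform given $f_i(0)$. So each revealed value is uniform given the past until a gate of index at least $j$ opens.

**Step 1: very old queries are useless.** Let $E$ be the event that, for every $j\ge A$, no query started before $\min\{\sigma_{j-A},t^\star\}$ is a key for gate $j$.

Such queries are also queries of $\mathcal H_{j-A}$, which is independent of the signs $u_i$ appearing in (4). By Hoeffding's inequality, each query of that run satisfies (4) with probability at most $N^{-4}$. A union bound over at most $N^2$ queries and $M$ gates gives $\Pr(E^c)\le1/N$.

**Step 2: few gates are guessed.** For $j\ge A$, let $t_j$ be the first time at which a gate with index in $[j-A,j)$ is open. For $j<A$, put $t_j=0$. Call gate $j\ge1$ *guessed* if more than $k$ queries with $y_j=u_j$ start in the window $[t_j,t_j+A\tau)$ and before $\sigma_{j-1}$.

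If this happens, then $t_j<\sigma_{j-1}$, so the window and these queries are the same in $\mathcal H_{j-1}$. In that run, the window and the queries are independent of $u_j$. The window holds at most $A\tau$ queries. Markov's inequality and (3) give
$$\Pr(\text{gate }j\text{ is guessed})\le\frac{A\tau2^{-d}}{k+1}\le\frac{4A\tau}m\,e^{-D}\le\frac1{40A}.$$
By Markov's inequality again, the probability that at least $M/(2A)$ gates are guessed is at most $1/20$.

**Step 3: fast progress requires many guesses.** Suppose that $E$ holds and $\sigma_{M-1}\le t^\star$.

A gate of index at least $i+A$ has no key started before $\sigma_i$. So any gate that opens at time $\sigma_i$ has index below $i+A$. It follows that $t_j=\sigma_{j-A}$ for all $j$.

Call $j\in\{0,\dots,M-1\}$ *fast* if
$$\sigma_j-\sigma_{j-1}<\tau\qquad\text{and}\qquad\sigma_{j-1}-\sigma_{j-A}<A\tau .$$
Summed over $j$, the first differences total at most $t^\star$, and the second total at most $At^\star$. Each condition therefore fails for at most $t^\star/\tau=M/4$ indices. So at least $M/2$ indices are fast.

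Let $j$ be fast. Then $j\ge1$, because $\sigma_0\ge\tau$. Some gate $j'\in[j,j+A)$ opens at time $\sigma_j$. Its first $k+1$ keys satisfy three conditions:

- They started no later than $\sigma_j-\tau$, hence before $\sigma_{j-1}\le\sigma_{j'-1}$.
- They started no earlier than $\sigma_{j'-A}=t_{j'}$, by $E$.
- They started before $\sigma_{j-1}<\sigma_{j-A}+A\tau\le t_{j'}+A\tau$.

Thus gate $j'$ is guessed. One guessed gate accounts for at most $A$ fast indices, so at least $M/(2A)$ gates are guessed. Steps 1 and 2 now give
$$\Pr(\sigma_{M-1}\le t^\star)\le\frac1{20}+\frac1N .$$

**Conclusion.** If $\sigma_{M-1}>t^\star$, any output made by time $t^\star$ is also the output of $\mathcal H_{M-1}$. That run is independent of $u_M$, so it outputs $au$ with probability at most $2^{-d}$.

The procedure therefore outputs $au$ by time $t^\star$ with probability at most $1/20+1/N+2^{-d}\le1/10$. By averaging, the same bound holds for some fixed verifier.

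On that verifier, an output within total variation $1/4$ of the on-policy $\theta_N$ equals $au$ with probability at least $0.74$. Hence the procedure runs for longer than $t^\star$ with probability at least $0.64$. This proves the lower bound and completes the proof of Theorem 3. ∎
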